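# Capacity, Padding, and Extension: What Unused Universal Variables Are Worth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Universal reduction lifts a line-based propositional proof system P to a system P+∀red for quantified Boolean formulas (QBF). Beyersdorff, Blinkhorn and Hinde showed that lines of small *capacity* limit what this rule can do. We ask what it can do with lines of large capacity, and show that it can replace the extension rule. Every refutation in extended Frege with universal reduction translates in polynomial time into one whose lines are 3-DNFs, provided that unused universal variables may be added to the prefix. Their number is polynomial in the size of the formula and the refutation.

We determine where this collapse begins among the systems Res(Γ)+∀red, whose lines are disjunctions of constraints from a finite set Γ. Up to unused universal variables there are exactly five such systems, separated by exponential lower bounds that hold even with an NP oracle. If the padding may also contain a circuit on fresh variables, in new quantifier blocks, then only two systems remain: QU-Resolution, which has capacity one, and extended Frege with universal reduction.

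*Keywords:* quantified Boolean formulas, proof complexity, simulations, lower bounds.

## 1. Introduction

### 1.1. Proof complexity and universal reduction

A refutation of a false QBF must reason about the propositional matrix, and it must account for the moves of the universal player. The systems P+∀red of Beyersdorff, Bonacina and Chew [BBC16] keep these tasks apart. A propositional system P performs the first. The second falls to *universal reduction*, which substitutes constants for the rightmost variables of a line when these are universal.

Taking resolution for P gives QU-Resolution (QU-Res). Taking extended Frege gives EF+∀red, which simulates many of the calculi used to model QBF solvers [CS22]. An infinite hierarchy lies between them. The systems Res($k$), whose lines are $k$-DNFs, gain strength with every $k$ [SBI04], and circuit lower bounds yield exponential lower bounds for bounded-depth Frege with universal reduction [BBC16].

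**Cost and capacity.** Beyersdorff, Blinkhorn and Hinde [BBH19] explained the weakness of the lower end of this hierarchy with two measures. The *cost* of a QBF counts the responses that the universal player needs in order to win. The *capacity* of a refutation counts the responses that one line can supply. Their Size-Cost-Capacity Theorem bounds proof size from below by the ratio of the two. It applies to QU-Res, Cutting Planes and Polynomial Calculus, and its bounds are *genuine*: they persist when propositional reasoning is free.

The same paper identifies an obstacle to the method. The short line $\bigvee_{i\le n}(x_i\neq u_i)$ has capacity $2^n$, and with it Frege systems easily refute the *equality formulas*, whose cost is $2^n$.

**Can an unused variable shorten a proof?** We ask what else large capacity provides. To isolate its effect, we give the prover *spare* variables: universal variables that appear in the prefix but not in the matrix. They change neither the truth value nor the cost of the formula, and the prover has no rule for defining them. One would expect them to be useless. They are useless for QU-Res, but slightly richer lines can use them as extension variables.

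### 1.2. Our contributions

We work with the systems Res(Γ), where Γ is a finite set of Boolean functions and a line is a disjunction of their instances (Definition 4.1). They include Res($k$) and the systems Res($\oplus_k$) of disjunctions of parities on at most $k$ variables.

**1.2.1. Universal reduction as extension.** The *Collapse Theorem* (Theorem 5.2) shows that Res(3)+∀red with spare variables is polynomially equivalent to EF+∀red. The number of spare variables is polynomial in the size of the formula and of the simulated refutation. Every system in between collapses too, including Frege systems of any depth from two upwards, with or without counting gates. Cutting Planes also simulates EF+∀red in this sense once its inequalities may be quadratic (Proposition 5.4).

The spare variables are needed. The parity formulas on $n$ bits become easy for Res(3)+∀red with $n-1$ of them, yet stay exponentially hard at every constant depth with $n^{1-\varepsilon}$ (Section 3).

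**1.2.2. A classification.** Up to spare variables, every system Res(Γ)+∀red is equivalent to exactly one of the five systems in Figure 1 (Theorem 7.2). The class is determined by simple closure properties of Γ.

$$
\mathsf{QU\text{-}Res}\ <\ \mathsf{Res}(\oplus_2){+}\forall\mathsf{red}\ <\ \left\{\begin{matrix}\mathsf{Res}(2){+}\forall\mathsf{red}\\[2pt] \mathsf{Res}(\oplus_3){+}\forall\mathsf{red}\end{matrix}\right\}\ <\ \mathsf{EF}{+}\forall\mathsf{red}
$$

*Figure 1. The simulation order up to spare variables. The two systems in braces are incomparable.*

All separations are genuine bounds of the form $2^{\Omega(n)}$, for $\Sigma_3$ formulas with $O(n)$ clauses and any number of spare variables. The three middle systems have exponential capacity, so we extend the argument of [BBH19] from constant responses to responses that are simple functions of the existential move (Theorem 6.4).

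**1.2.3. The limits of semantic lower bounds.** We obtain two further consequences.

*A. Capacity is the dividing line.* Suppose that the padding may contain a circuit on fresh variables, at the price of roughly doubling the number of blocks. Then every system Res(Γ)+∀red either is QU-Res, with capacity one, or is equivalent to EF+∀red (Theorem 8.3).

*B. Two barriers.* Lower bounds obtained from cost survive all our paddings. For Res(3)+∀red, a genuine superpolynomial bound that survives spare variables would imply $\mathsf{PSPACE}\not\subseteq\mathsf{P/poly}$ (Corollary 5.3). For Res($\oplus_2$)+∀red, no superpolynomial bound survives the addition of an arbitrary true formula on fresh variables (Proposition 8.4).

### 1.3. Relation to previous work

The closest propositional result is due to Buss [Bus95]: Frege with substitution of constants simulates extended Frege. It builds on Cook and Reckhow's method of discharging extension definitions in reverse order [CR79]. Reduction on an innermost spare block is such a substitution rule. Thus the case of our collapse with Frege lines and purely existential formulas is essentially known.

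In QBF, the device of deriving "some universal variable departs from the strategy" and then removing the disjuncts one at a time appears in [BBC16] and [BBH19, Section 6.3]. Beyersdorff and Pich [BP16] turned it into a normal form for EF+∀red, which we reprove for the blockwise reduction rule (Lemma 4.5). In those proofs a line contains the whole strategy circuit. Extended Q-resolution [JBS+07] instead names the gates by new existential variables, with a rule for defining them. We let universal variables carry the gates. This needs no new rule and reduces the lines to 3-DNFs.

Simulations that may pad the formula are instances of the effective simulations of Pitassi and Santhanam [PS10]. Buss and Thapen [BT21] observed that dummy variables let redundancy-based systems imitate extended resolution, but the rules of those systems can already introduce definitions. Our case analysis of Γ follows Schaefer [Sch78]. To our knowledge, the collapse for QBF and the two classifications are new.

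### 1.4. Organisation of the paper

Section 2 gives the background, and Section 3 illustrates the method on the parity formulas. Section 4 sets up the framework, and Section 5 proves the Collapse Theorem. The lower bounds are in Section 6 and the classification is in Section 7. Section 8 treats padding with true formulas. Section 9 concludes.

## 2. Preliminaries

### 2.1. Quantified Boolean formulas

We write a QBF as
$$\Phi=\exists X_1\forall U_1\cdots\exists X_k\forall U_k\cdot\phi,$$
where $\phi$ is a CNF and only $X_1$ and $U_k$ may be empty. The variables of $X_i\cup U_i$ have *level* $i$. The two players assign the blocks from left to right, and the universal player wins if $\phi$ is falsified. She has a winning strategy exactly when $\Phi$ is false.

The formula $\Phi^{+N}$ is obtained by adding $N$ fresh *spare* variables to each of $U_1,\dots,U_k$. The matrix is unchanged.

We let proof lines mention any variable of the prefix. In [BBH19] they must occur in the matrix. To meet that convention, fix a clause $C$ of $\phi$ and add $C\vee v$ for each spare $v$. These clauses are weakenings of an axiom and affect none of our results.

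### 2.2. Universal reduction

Let P be a *base system* [BBH19]: a sound and implicationally complete line-based system, whose axioms are equivalent to the matrix and whose lines are closed under restriction. The system P+∀red adds the following rule.

> From $L$ infer $L[\beta]$, where $\beta$ is a partial assignment to a universal block $U$ and $L$ has no variable right of $U$.

In a *semantic* refutation, each line is an axiom, a logical consequence of earlier lines, or equivalent to a reduction of an earlier line. A lower bound for semantic refutations is called *genuine*.

The size of a refutation is its number of symbols. Polynomial time means polynomial in the size of the formula and the refutation. We take EF in its circuit form [Jeř04], which is polynomially equivalent to extended resolution (see [Kra19]).

**Definition 2.1.** A system A *s-simulates* a system B if every B-refutation of any QBF $\Phi$ can be transformed in polynomial time into an A-refutation of some $\Phi^{+N}$. Systems that s-simulate each other are *s-equivalent*.

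This relation is transitive, and p-simulation is the case $N=0$.

### 2.3. Cost and capacity

The *cost* of a false QBF is the least $K$ such that some winning universal strategy uses at most $K$ assignments on each block.

Let $L$ be a line and $V$ a set of variables. A *response map* for $L$ and $V$ sends each assignment $\alpha$ to the other variables to an assignment to $V$, which must falsify $L[\alpha]$ whenever that is possible. The *capacity* of a refutation is the least $c$ such that every line with a universal rightmost block has a response map for that block with at most $c$ values.

**Theorem 2.2** ([BBH19]). *A semantic P+∀red refutation of $\Phi$ of capacity $c$ has at least $\mathrm{cost}(\Phi)/c$ lines. For any set $V$, clauses and linear inequalities have constant response maps, and a polynomial equation with $M$ monomials has a response map with at most $M$ values.*

## 3. A direct refutation of the parity formulas

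We begin with an example that shows the main idea. The parity formulas of [BCJ15] are
$$
\mathrm{PAR}(n)=\exists x_1\cdots x_n\,\forall u\,\exists t_1\cdots t_n\cdot(t_1\leftrightarrow x_1)\wedge\bigwedge_{j=2}^n(t_j\leftrightarrow t_{j-1}\oplus x_j)\wedge(u\leftrightarrow\neg t_n),
$$
with each conjunct written as clauses. The only winning move is $u=x_1\oplus\dots\oplus x_n$.

### 3.1. A short refutation

**Proposition 3.1.** *$\mathrm{PAR}(n)^{+(n-1)}$ has a Res(3)+∀red refutation with $O(n)$ lines.*

*Proof.* Let $y_1,\dots,y_{n-1}$ be spare variables in the block of $u$, and put $y_n=u$. Let $F_1$ be a 3-DNF for $y_1\ne x_1$, and for $j\geq2$ let $F_j$ be a 3-DNF for $y_j\neq y_{j-1}\oplus x_j$. Put $\Delta_j=F_1\vee\dots\vee F_j$.

By induction on $j$, derive $\Delta_j\vee y_j\vee\neg t_j$ and $\Delta_j\vee\neg y_j\vee t_j$. Each step is an entailment on at most five variables with $\Delta_{j-1}$ carried along, so it takes a constant number of lines. The last conjunct of the matrix then gives $\Delta_n$.

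The line $\Delta_j$ has no $t$-variable, and $y_j$ occurs in it only in $F_j$. Reduction gives $\Delta_{j-1}\vee F_j[y_j\mapsto0]$ and $\Delta_{j-1}\vee F_j[y_j\mapsto1]$. The two restrictions of $F_j$ contradict each other, so $\Delta_{j-1}$ follows in constantly many lines. We end with the empty line $\Delta_0$. ∎

The variables $y_j$ could equally be the universal variables of other copies of $\mathrm{PAR}(n)$. Hence the conjunction of $n$ disjoint copies, with corresponding blocks merged, is easy for Res(3)+∀red, although each copy is exponentially hard.

### 3.2. Fewer spare variables do not suffice

We use the following correlation bound [Hås14, IMP12]. For each $D$ there is $c_D>0$ such that an AND/OR circuit of depth $D$ and size $S\ge2$ has correlation at most $2\cdot2^{-c_Dn/(\log S)^{D-1}}$ with the parity of $n$ bits.

**Proposition 3.2.** *Fix $d$. A semantic refutation of $\mathrm{PAR}(n)^{+N}$ whose lines are AND/OR circuits of depth $d$ has size $\exp\big(\Omega\big((n/(N+1))^{1/(d+1)}\big)\big)$.*

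*Proof.* List the reductions on the block of $u$ in order, with premises $P_j$ and conclusions $Q_j=P_j[\beta_j]$. For an assignment $y$ to this block, define
$$C_y(x)=\bigwedge_j\big(Q_j\vee\neg P_1\vee\dots\vee\neg P_j\big)(x,y).$$

Every $x$ is accepted by some $C_y$. Indeed, choose $y$ to minimise the first index $h$ for which $P_h(x,y)$ is false, taking $h=\infty$ if there is none. If $Q_j(x,y)$ is false, then $P_j$ is false once $y$ is overwritten by $\beta_j$. Minimality gives $h\le j$, so $C_y(x)=1$.

Next, $C_y$ accepts only inputs whose parity is $y(u)$. Otherwise some $t$ satisfies the matrix together with $x$ and $y$. By induction, every line is then true under $(x,y,t)$ for all values of the innermost spare block. For $Q_j$, this follows from $C_y(x)=1$ and the truth of the earlier lines $P_1,\dots,P_j$. The other cases are immediate. But the last line is false.

Some $C_y$ accepts at least a $2^{-N-1}$ fraction of inputs, so its correlation with parity is at least $2^{-N}$. It has depth at most $d+2$ and size at most quadratic in that of the refutation. The correlation bound gives the claim. ∎

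## 4. Our framework

We now define the systems Res(Γ) and isolate the argument of Proposition 3.1 as a general lemma. We then put EF+∀red refutations into the form that this lemma requires.

### 4.1. The systems Res(Γ)

**Definition 4.1.** Let Γ be a finite set of Boolean functions, of arity at most $r\ge1$. A *Γ-atom* is a literal, or a function obtained from a member of Γ by substituting literals and constants. Atoms are identified with the functions they compute. A *Γ-line* is a disjunction of Γ-atoms.

The axioms of Res(Γ) are the clauses of the matrix. Its rules are weakening and the *local rule*
$$\frac{L\vee A_1\quad\cdots\quad L\vee A_t}{L\vee A}\qquad(t\ge0),$$
where the lines $A_1,\dots,A_t,A$ together mention at most $r$ variables and $A_1\wedge\dots\wedge A_t\models A$.

Restriction acts on each atom. False atoms are dropped, and a true atom turns the line into $\top$.

For $\Gamma=\emptyset$ the lifted system is QU-Res, apart from tautological lines, which are never needed. The $k$-ary conjunction gives a system polynomially equivalent to the usual Res($k$). The $k$-ary parity gives Res($\oplus_k$).

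**Lemma 4.2.**

(a) *If Γ-lines on $q$ variables satisfy $A_1\wedge\dots\wedge A_t\models A$, then $L\vee A$ can be derived from the lines $L\vee A_i$ in a number of steps that depends only on $q$ and Γ.*

(b) *If every Γ′-atom is equivalent to a Γ-line, then Res(Γ)+∀red p-simulates Res(Γ′)+∀red.*

*Proof.* (a) For an assignment $\alpha$ to the $q$ variables, let $K_\alpha$ be the clause falsified only by $\alpha$. We derive $L\vee A\vee K_\alpha$.

If an atom of $A$ is true under $\alpha$, its disjunction with the part of $K_\alpha$ on its variables is a tautology, which the local rule introduces. Otherwise some $A_i$ is false under $\alpha$. Each atom of $A_i$ then entails the part of $K_\alpha$ on its variables, and the local rule replaces these atoms one at a time. In both cases we finish by weakening. Resolving the $2^q$ lines gives $L\vee A$.

(b) Replace each atom by an equivalent Γ-line on the same variables. Part (a) simulates the local rule. For a reduction, restrict the translated line and then use (a) to adjust it atom by atom. ∎

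In particular Res(Γ) is a base system. Writing atoms as constant-size circuits shows that EF+∀red p-simulates Res(Γ)+∀red.

### 4.2. The Elimination Lemma

The next lemma allows a prover to assume constraints on universal variables, provided that the universal player can always meet them and that their negations are lines.

**Lemma 4.3** (Elimination Lemma). *Fix Γ and $q$. Let $Y_1,\dots,Y_m$ be disjoint sets of universal variables of $\Phi$, each within one block and listed in the order of the blocks. Let $G_1,\dots,G_m$ be constraints on at most $q$ variables each, such that:*

1. *$G_j$ mentions only variables of $Y_1\cup\dots\cup Y_j$ and existential variables left of $Y_j$;*
2. *every assignment to the variables of $G_j$ outside $Y_j$ either falsifies a clause of $\phi$ or extends to a model of $G_j$;*
3. *$\neg G_j$ is equivalent to a Γ-line $F_j$ on the variables of $G_j$.*

*Then a resolution refutation of $\phi$ together with CNFs for the $G_j$ can be transformed in polynomial time into a Res(Γ)+∀red refutation of $\Phi$. If $\phi\wedge G_1\wedge\dots\wedge G_m$ is merely known to be unsatisfiable, then $\Phi$ has a semantic Res(Γ)+∀red refutation of polynomial size.*

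*Proof.* Put $\Delta_j=F_1\vee\dots\vee F_j$. For a clause $C$ of $G_j$, the line $C\vee F_j$ is a tautology on at most $q$ variables. Hence we can derive $C\vee\Delta_m$ for every initial clause $C$ of the resolution refutation. Following that refutation with $\Delta_m$ carried along gives $\Delta_m$. In the semantic case, $\Delta_m$ is simply a consequence of $\phi$.

We derive $\Delta_{j-1}$ from $\Delta_j$. By condition 1, $\Delta_j$ has no variable right of $Y_j$, and $\Delta_{j-1}$ has no variable of $Y_j$. Reduction therefore gives $\Delta_{j-1}\vee F_j[\beta]$ for every assignment $\beta$ to the variables of $Y_j$ in $F_j$. By condition 2, the lines $F_j[\beta]$ and the clauses of $\phi$ on the remaining variables of $G_j$ are jointly unsatisfiable. Lemma 4.2(a) gives $\Delta_{j-1}$. Finally, $\Delta_0$ is empty. ∎

### 4.3. Certificates

A *gate list* over a set $Z$ of variables is a sequence of fresh variables, called gates. Each gate is defined as the conjunction of at most two literals over $Z$ and earlier gates. We identify the list with the usual clauses expressing these definitions.

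**Definition 4.4.** Let $D$ be a gate list over the existential variables of $\Phi$. The *level* of a gate is the largest level of a variable feeding into it, or 1 if there is none. A *circuit strategy* consists of such a list and, for each $u\in U_i$, a gate $g_u$ of level at most $i$. It is *winning* if
$$\phi\ \cup\ D\ \cup\ \{u\leftrightarrow g_u: u\text{ universal}\}$$
is unsatisfiable. A *certificate* is a circuit strategy with a resolution refutation of this set.

The next lemma is essentially the normal form of [BP16]. Since our rule may reduce the variables of a block in any order, we include a proof. It uses the backward substitution known from the simulation of substitution Frege by EF [KP89].

**Lemma 4.5.** *EF+∀red refutations and certificates can be transformed into each other in polynomial time. Moreover, a semantic refutation whose lines are circuits yields a winning circuit strategy of polynomial size.*

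*Proof.* Given a certificate, replace each gate by the circuit that computes it. The clauses of $D$ become tautologies with short EF proofs. Now argue as in Lemma 4.3, with the circuits $u\ne g_u$ as the lines $F_j$.

Conversely, let $L_1,\dots,L_s$ be a refutation. For $i=1,\dots,k$ in turn, we define tuples of circuits $\sigma_i^s,\dots,\sigma_i^0$ over $X_1\cup\dots\cup X_i$, each of which computes an assignment to $U_i$. For a line $L$ with no variable right of $U_i$, let $L\langle j\rangle$ be the result of substituting $\sigma_h^0$ for each $U_h$ with $h<i$, and $\sigma_i^j$ for $U_i$.

Let $\sigma_i^s$ be constantly zero. If $L_j=L_m[\beta]$ is a reduction on $U_i$, put
$$
\sigma_i^{j-1}=\begin{cases}\sigma_i^j&\text{if }L_j\langle j\rangle\text{ is true},\\ \sigma_i^j\text{ overwritten by }\beta&\text{otherwise.}\end{cases}
$$
For all other $j$, put $\sigma_i^{j-1}=\sigma_i^j$. With gates shared, these circuits have polynomial total size. Let $\sigma$ substitute $\sigma_i^0$ for every $U_i$.

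From $\phi[\sigma]$ we derive in EF, by induction on $j$, the line $L_j[\sigma]$ and the equivalences $\sigma_i^j\leftrightarrow\sigma_i^0$ for all $i$. Axioms and propositional inferences are preserved by substitution.

Let $L_j=L_m[\beta]$ be a reduction on $U_i$. The induction hypothesis gives $L_m\langle j-1\rangle$. If $L_j\langle j\rangle$ were false, then $\sigma_i^{j-1}$ would be $\sigma_i^j$ overwritten by $\beta$. In that case $L_m\langle j-1\rangle$ would equal $L_j\langle j\rangle$, a contradiction. So $L_j\langle j\rangle$ holds. This gives $\sigma_i^j\leftrightarrow\sigma_i^{j-1}\leftrightarrow\sigma_i^0$, and hence $L_j[\sigma]$. The step uses only a case distinction and the replacement of circuit inputs by equivalent ones, both of which have polynomial-size EF proofs.

We obtain an EF refutation of $\phi[\sigma]$. Write $\sigma$ as a gate list $D_0$ with distinct outputs $g_u$. By the equivalence of EF and extended resolution, there is a gate list $D\supseteq D_0$ and a resolution refutation of $\phi[u\mapsto g_u]\cup D$. The clauses of $\phi[u\mapsto g_u]$ follow from $\phi$ and the equivalences $u\leftrightarrow g_u$ by resolution. This gives a certificate.

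For a semantic refutation, use the same circuits, with $L_m[\beta]$ in place of the equivalent line $L_j$. The same induction, read semantically, shows that $\phi[\sigma]$ is unsatisfiable. ∎

## 5. The Collapse Theorem

To apply the Elimination Lemma to a certificate, we need lines that say that a gate has the wrong value. We first determine which sets Γ provide them.

### 5.1. What lines can express

The *zero set* of a function is its set of falsifying assignments. Call Γ *bijunctive* if the zero set of each member is closed under coordinatewise majority, or equivalently is defined by a 2-CNF. Call Γ *affine* if each zero set is closed under $a\oplus b\oplus c$, or equivalently is defined by linear equations over $\mathbb F_2$. Both properties pass to the zero sets of Γ-lines and to their projections.

**Lemma 5.1.**

(a) *If some Γ-atom is neither constant nor a clause, then $x\ne y$ is equivalent to a Γ-line.*

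(b) *If Γ is bijunctive but not affine, then $x\wedge y$ is a Γ-atom.*

(c) *If Γ is affine but not bijunctive, then $x\oplus y\oplus z$ is a Γ-atom.*

(d) *If Γ is neither, then there is a constraint $G(a,b,y,\vec p\,)$ such that $\neg G$ is equivalent to a Γ-line and $\exists\vec p\,G$ is equivalent to $y=a\wedge b$.*

*Proof.* (a) The zero set $R$ of the atom is nonempty and is not a subcube. Hence there are $a,b\in R$ and $c\notin R$ such that $c$ lies in the subcube spanned by $a$ and $b$. Substitute constants where $a$ and $b$ agree. Among the other coordinates, substitute a literal of $x$ where $c$ agrees with $a$, and a literal of $y$ where it agrees with $b$. With suitable signs, the new zero set $R'$ contains $00$ and $11$ but not $01$. Then $R'(x,y)\wedge R'(y,x)$ defines $x=y$.

For the other parts, take three points $a,b,c$ in a zero set. Substitute constants where all three agree. Substitute a literal of $x$, $y$ or $z$ where $a$, $b$ or $c$, respectively, differs from the other two. Choose the signs so that $100,010,001$ map to $a,b,c$. Then $000$ maps to the majority of the three points, and $111$ maps to their sum.

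Thus, if Γ is not affine, some atom has a zero set $R_1\subseteq\{0,1\}^3$ containing the three unit vectors but not $111$. If Γ is not bijunctive, some atom has a zero set $R_0$ containing the unit vectors but not $000$.

(b) Here $R_1$ also contains $000$. A clause of its 2-CNF excludes $111$, and by symmetry we may take it to be $\neg x\vee\neg y$. Setting $z=0$ leaves the zero set $\{00,01,10\}$.

(c) Here $R_0$ is a proper affine subspace containing the unit vectors, so it is defined by $x\oplus y\oplus z=1$. Negating one variable gives the required atom.

(d) Let $S$ be the intersection of all coordinate permutations of $R_0\cap R_1$. It is the zero set of a Γ-line. It is symmetric, contains the unit vectors, and excludes $000$ and $111$. So $S$ is either "exactly one of three" or "not all equal". In the first case take
$$G=S(\neg a,y,p_1)\wedge S(\neg b,y,p_2)\wedge S(p_1,p_2,p_3).$$
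In the second case take
$$G=S(\neg y,a,0)\wedge S(\neg y,b,0)\wedge S(\neg a,\neg b,p)\wedge S(\neg p,y,0).$$
In both cases $a=0$ or $b=0$ forces $y=0$, and $a=b=1$ forces $y=1$. Each of the four values of $(a,b)$ extends to a model. ∎

### 5.2. Spare variables simulate extension

**Theorem 5.2** (Collapse Theorem). *Let Γ be neither bijunctive nor affine, as is the case for Res(3). An EF+∀red refutation of $\Phi$ can be transformed in polynomial time into a Res(Γ)+∀red refutation of some $\Phi^{+N}$. Conversely, a Res(Γ)+∀red refutation of any $\Phi^{+N}$, or even an EF+∀red refutation of it, can be transformed in polynomial time into an EF+∀red refutation of $\Phi$.*

*Proof.* Compute a certificate by Lemma 4.5. Identify each gate of level $i$ with a spare variable of block $U_i$. Write its definition as $y=a\wedge b$, using the constant 1 for missing inputs. Impose the constraint $G(a,b,y,\vec p\,)$ of Lemma 5.1(d), where $\vec p$ are further spare variables of the same block. The associated set $Y_j$ consists of $y$ and $\vec p$.

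For each original universal variable $u$, impose $u=g_u$, with associated set $\{u\}$. The negation of this constraint is a Γ-line by Lemma 5.1(a).

Order the constraints by level. Within a level, put the gates first, in the order of the gate list. The three conditions of Lemma 4.3 hold. The defining clauses of each gate follow from its constraint by a resolution derivation of constant size. So the certificate supplies the required resolution refutation, and Lemma 4.3 applies.

For the converse, compute a certificate for $\Phi^{+N}$. Regard each spare variable $v$ as a gate defined by $v\leftrightarrow g_v$. This is a certificate for $\Phi$, and Lemma 4.5 gives the refutation. ∎

The construction can reduce variables one at a time in a fixed order. It therefore also works under the stricter rule of [BBC16], which reduces only the last variable of a line in a linearly ordered prefix.

For semantic refutations, the same proof gives a characterisation by circuit size.

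**Corollary 5.3.** *Let Γ be neither bijunctive nor affine, and let $\Phi$ be false. Each of the following quantities is bounded by a polynomial in the other and in $|\Phi|$:*

- *the least size of a semantic Res(Γ)+∀red refutation of any $\Phi^{+N}$;*
- *the least size of a winning circuit strategy for $\Phi$.*

*In particular, a genuine lower bound that is superpolynomial in $|\Phi|$ and holds for every $N$ implies $\mathsf{PSPACE}\not\subseteq\mathsf{P/poly}$.*

*Proof.* Repeat the proof of Theorem 5.2 with the semantic parts of Lemmas 4.3 and 4.5. For the last claim, winning moves can be computed in polynomial space from the formula and the earlier moves. If $\mathsf{PSPACE}\subseteq\mathsf{P/poly}$, every false QBF therefore has a winning circuit strategy of polynomial size. ∎

### 5.3. Quadratic Cutting Planes

Linear inequalities have capacity one. The collapse occurs already at degree two.

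Let $\mathsf{CP}^2$ be the following system. Its lines are multilinear integer inequalities of degree at most two. Its axioms are the clause inequalities and all valid inequalities on at most three variables. Its rules are nonnegative linear combination and division with rounding. In particular, $cq\ge1$ yields $q\ge1$ for an integer polynomial $q$ and a positive integer $c$.

**Proposition 5.4.** *$\mathsf{CP}^2$+∀red s-simulates EF+∀red.*

*Proof.* Place and order the gates of a certificate as in Theorem 5.2, treating $u=g_u\wedge1$ as a gate. For the $j$th definition $y=a\wedge b$, take Rosenberg's polynomial [Ros75]
$$p_j=ab-2ay-2by+3y.$$
It is nonnegative on Boolean inputs and vanishes exactly when the definition holds. Put $\Delta_j=p_1+\dots+p_j$. Each $\Delta_j\ge0$ is a sum of axioms. Let $m$ be the number of definitions.

For each clause $C$ of the resolution refutation, we derive $\sum_{l\in C}l+\Delta_m\ge1$. For a clause of $\phi$, add $\Delta_m\geq0$ to its axiom. For a clause of the $j$th definition, start from the axiom $\sum_{l\in C}l+p_j\ge1$. For a resolvent $C$, add the two premises and suitable axioms $l\ge0$ to obtain $2(\sum_{l\in C}l+\Delta_m)\ge1$, and divide. We reach $\Delta_m\ge1$.

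Reducing $y$ in $\Delta_j\ge1$ gives
$$\Delta_{j-1}+ab\ge1\qquad\text{and}\qquad\Delta_{j-1}+ab-2a-2b+3\ge1.$$
To the second inequality add $2a+2b-4ab\ge0$ and $2\Delta_{j-1}\ge0$, and divide by three. This gives $\Delta_{j-1}+1-ab\ge1$. Adding the first inequality and dividing by two gives $\Delta_{j-1}\ge1$. We end with $0\ge1$. ∎

## 6. Lower bounds that survive spare variables

We turn to systems that do not collapse, starting with those of small capacity.

### 6.1. Lines of small capacity

Capacity bounds the genuine speed-up that spare variables can provide.

**Proposition 6.1.** *Let P be a base system, and let $\pi$ be a semantic P+∀red refutation of $\Phi^{+N}$ with $s$ lines. Suppose that every line has a response map with at most $c$ values for the set $V$ of all spare variables. Then $\Phi$ has a semantic P+∀red refutation with at most $2cs$ lines, each a restriction of a line of $\pi$.*

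*Proof.* Let $B_L$ be the range of the response map of $L$. Then $\forall V\,L$ is equivalent to $\bigwedge_{\beta\in B_L}L[\beta]$. Replace each line $L$ by these restrictions. Axioms are unchanged, and entailment is preserved by universal quantification.

Suppose that $L'\equiv L[\gamma]$ is a reduction. Let $\gamma_0$ be the part of $\gamma$ outside $V$. Derive $L[\beta][\gamma_0]$ by reduction for all $\beta\in B_L$. Together these lines are equivalent to $\forall V\,L[\gamma_0]$, which entails $\forall V\,L'$. ∎

By Theorem 2.2, every genuine superpolynomial lower bound for QU-Res, Cutting Planes or Polynomial Calculus therefore survives spare variables.

### 6.2. Bijunctive and affine lines

These lines can have exponential capacity, but their responses depend on the existential move in a simple way. We exploit this with variants of the equality formulas.

**Definition 6.2.** Let $G(z,u)$ be a constraint on a fixed-length tuple $z$ and one variable $u$, and let $D_G=\{z:\exists u\,G(z,u)\}$. Put
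$$
\Phi_G(n)=\exists z_1\cdots z_n\,\forall u_1\cdots u_n\,\exists t_1\cdots t_n\cdot\bigwedge_{i=1}^n\Big((z_i\in D_G)\wedge\big(t_i\to\neg G(z_i,u_i)\big)\Big)\wedge\bigvee_{i=1}^n t_i,
$$
with each conjunct written as clauses. We use three instances.

| Formula | $z$ | $G(z,u)$ |
|---|---|---|
| $\mathrm{EQ}(n)$ | $x$ | $u=x$ |
| $\mathrm{SUM}(n)$ | $(x,y)$ | $u=x\oplus y$ |
| $\mathrm{MID}(n)$ | $(a,b,c,d)$ | $\max(a,b)\le u\le\min(c,d)$ |

The first is the family of equality formulas of [BBH19]. For $z\in D_G^n$, a response $u$ is winning exactly when $G(z_i,u_i)$ holds for all $i$.

For a line $L$ without $t$-variables, let $R_L$ be the set of pairs $(z,u)$ that falsify $L$ for some values of the spare variables. Say that $L$ *serves* $z$ if the fibre $\{u:(z,u)\in R_L\}$ is nonempty and consists of winning responses. The next lemma adapts the strategy extraction of [BBH19].

**Lemma 6.3.** *In a semantic refutation of $\Phi_G(n)^{+N}$, every $z\in D_G^n$ is served by some line.*

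*Proof.* Let $L$ be the first line without $t$-variables whose fibre over $z$ is nonempty. It exists because the last line qualifies. Suppose that some $u$ in the fibre is not winning, and choose $t$ so that $(z,u,t)$ satisfies the matrix.

We claim that every line up to and including $L$ is true under $(z,u,t)$ for all values of the spare variables. This holds for axioms, and it is preserved by entailment and by reductions on the innermost block, which is entirely spare. A reduction on the other universal block has an earlier premise without $t$-variables. That premise has an empty fibre over $z$, so it is true for all values of the universal variables, and so is the conclusion.

The claim contradicts $(z,u)\in R_L$. ∎

**Theorem 6.4.** *The formulas $\mathrm{EQ}(n)$, $\mathrm{SUM}(n)$ and $\mathrm{MID}(n)$ have polynomial-size refutations in Res($\oplus_2$)+∀red, Res($\oplus_3$)+∀red and Res(2)+∀red, respectively. For every $N$, a semantic refutation*

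(a) *of $\mathrm{EQ}(n)^{+N}$ by clauses has at least $2^n$ lines;*

(b) *of $\mathrm{SUM}(n)^{+N}$ by 2-DNFs has at least $2^{n/5}$ lines;*

(c) *of $\mathrm{MID}(n)^{+N}$ by disjunctions of parity equations, of any arity, has at least $(6/5)^n$ lines.*

*Proof.* For the upper bounds, apply Lemma 4.3 to the constraints $G(z_i,u_i)$. From these constraints and the matrix, resolution derives each $\neg t_i$ in constant size, and then the empty clause.

For the lower bounds, by Lemma 6.3 it suffices to bound the set $Z$ of moves served by one line $L$. Assume that $Z$ is nonempty.

(a) The set $R_L$ is a subcube, so all its nonempty fibres coincide. Hence $|Z|=1$.

(b) The set $R_L$ is defined by a 2-CNF. Let $K_i$ be the disjunction of all literals $l$ over the $2n$ variables of $z$ such that $R_L\models l\to u_i$. We claim that
$$x_i\oplus y_i=K_i(z)\qquad\text{for all }z\in Z.\tag{1}$$
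Over $z\in Z$, the fibre consists of the unique winning response. If $K_i(z)=1$, this response has $u_i=1$. Conversely, if it has $u_i=1$, then $R_L$ entails the clause saying that the assignment $z$ implies $u_i$. Prime implicates of a 2-CNF have at most two literals. A prime subclause must contain $u_i$, since the fibre is nonempty. Hence $K_i(z)=1$, which proves (1).

We now use a standard density argument (compare [GLM+16]). Draw $z$ uniformly from $Z$. Choose a maximal set $I$ of variables with an assignment $\alpha$ of probability at least $2^{-0.8|I|}$; the empty set has this property. Condition on $\alpha$. By maximality, every assignment to $j\ge1$ further variables has conditional probability less than $2^{-0.8j}$.

Suppose that $x_i,y_i\notin I$ for some $i$. Each value of this pair has probability less than $2^{-1.6}<1/3$. By (1), the clause $K_i[\alpha]$ is false with probability strictly between $1/3$ and $2/3$. It is therefore not constant, and it cannot contain two distinct variables. So it is a single literal.

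If the variable of this literal is $x_i$ or $y_i$, then (1) fixes the other one, which is impossible. Otherwise (1) confines three variables to four assignments, each of probability less than $2^{-2.4}<1/4$. This is also impossible.

Thus $I$ meets every pair, and $|I|\ge n$. Counting the extensions of $\alpha$ gives $|Z|\,2^{-0.8|I|}\le2^{2n-|I|}$. Hence $|Z|\le4^n\,2^{-n/5}$.

(c) Consider the six points
$$P=\{0111,\,1011,\,1111\}\cup\{0000,\,0001,\,0010\}\subseteq D_G.$$
The constraint forces $u=1$ on the first three and $u=0$ on the last three. Call this function $f$.

Both triples sum to $0011$, so every affine function $h$ sums to zero over $P$, while $f$ sums to one. Hence $f+h$ is not constant on $P$, and
$$\big|\,\mathbb E_{z\in P}(-1)^{f(z)+h(z)}\big|\le 2/3.\tag{2}$$

Since $R_L$ is an affine subspace, there is an affine map $A$ such that $(z,A(z))\in R_L$ whenever the fibre over $z$ is nonempty. Every $z\in Z\cap P^n$ satisfies $A_i(z)=f(z_i)$ for all $i$. For uniform $z\in P^n$, this event has probability
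$$2^{-n}\sum_{S\subseteq[n]}\mathbb E\,(-1)^{\sum_{i\in S}(f(z_i)+A_i(z))}.$$
An affine function of $z$ is a sum of affine functions of the independent tuples $z_i$. So each expectation factorises, and by (2) its absolute value is at most $(2/3)^{|S|}$. Thus $L$ serves at most a fraction $2^{-n}(5/3)^n=(5/6)^n$ of $P^n$. ∎

## 7. The five systems

One more simulation is needed, to place all the remaining affine systems in one class.

**Lemma 7.1.** *For every fixed $r$, Res($\oplus_3$)+∀red s-simulates Res($\oplus_r$)+∀red.*

*Proof.* The level of a set of variables, or of a line, is the largest level of its variables, and 0 if there are none. For each set $S$ of between 2 and $r$ variables of $\Phi$, take a spare variable $v_S$ in the universal block of the same level. Put $v_{\{x\}}=x$. Choose $x\in S$ and let $F_S$ be the atom $v_S\ne v_{S\setminus\{x\}}\oplus x$. Let $\Delta_i$ be the disjunction of all $F_S$ of level at most $i$.

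For a line $L$ of the given refutation, let $L^*$ be the clause obtained by replacing each parity on a set $S$ with the corresponding literal of $v_S$. If $L$ has level $i$, we derive $\Delta_i\vee L^*$. For the last line this is the empty line. Lines equal to $\top$ are ignored.

Suppose that $v_S$ occurs in a line only in $F_S$, and that the line has no variable right of $v_S$. Then two reductions and a local inference remove $F_S$. By removing atoms in decreasing order of level, and within a level in decreasing order of $|S|$, we can pass from $\Delta_k\vee L^*$ to $\Delta_i\vee L^*$. It therefore suffices to derive $\Delta_k\vee L^*$.

Axioms and weakenings are immediate. A local inference on a set $T$ of variables becomes a valid inference on the variables $v_S$ with $S\subseteq T$, once the atoms $F_S$ are added to its conclusion. There are boundedly many such variables, so Lemma 4.2(a) applies.

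For a reduction, we may assume that it sets a single variable $u\in U_i$ of $L$ to $b$. Put $L'=L[u\mapsto b]$. Working atom by atom with Lemma 4.2(a), we turn $\Delta_i\vee L^*$ into
$$\Delta_i\vee(L')^*\vee(u\ne b).$$
The atoms $F_S$ of this line with $u\in S$ all have level $i$. Their variables $v_S$ occur neither in $(L')^*$ nor in an atom $F_{S'}$ with $u\notin S'$. Remove these atoms in decreasing order of $|S|$. Now $u$ occurs only in the literal $u\ne b$, which one reduction deletes. Weakening gives $\Delta_k\vee(L')^*$. ∎

**Theorem 7.2.** *For every finite Γ, the system Res(Γ)+∀red is s-equivalent to the system given by the following table.*

| Γ | System |
|---|---|
| every atom is a clause or a constant | QU-Res |
| otherwise, bijunctive and affine | Res($\oplus_2$)+∀red |
| bijunctive, not affine | Res(2)+∀red |
| affine, not bijunctive | Res($\oplus_3$)+∀red |
| neither bijunctive nor affine | EF+∀red |

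*The s-simulations among these five systems are exactly those of Figure 1. Each failure of s-simulation is witnessed by one of the families of Theorem 6.4.*

*Proof.* The first row follows from Lemma 4.2(b).

In the second row, the zero set of an atom is determined by its projections to at most two coordinates, and these are affine. So every Γ-atom is a disjunction of literals and binary parities. Lemmas 5.1(a) and 4.2(b) give the equivalence.

In the third row, every Γ-atom is a 2-DNF, and Lemmas 5.1(b) and 4.2(b) apply.

In the fourth row, every Γ-atom is a disjunction of parities on at most $r$ variables. By Lemmas 5.1(c) and 4.2(b), the system lies between Res($\oplus_3$)+∀red and Res($\oplus_r$)+∀red. These are s-equivalent by Lemma 7.1.

The last row is Theorem 5.2.

The simulations in Figure 1 follow from Lemma 4.2(b) and the remark after it. By Theorem 6.4, the formulas EQ are hard for QU-Res and easy for the other four systems. The formulas SUM are hard for the three systems with bijunctive lines and easy for the other two. The formulas MID are hard for the three systems with affine lines and easy for the other two. These bounds hold for every number of spare variables, so they exclude all further s-simulations. ∎

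## 8. Padding with true formulas

The three middle systems can make a universal variable copy a value, but cannot use spare variables to evaluate arbitrary circuits. We now show that copying is enough if the padding does the evaluation.

**Definition 8.1.** A *true padding* of $\Phi$ is a QBF with matrix $\phi\wedge\psi$ such that:

- its prefix arises from that of $\Phi$ by inserting new variables, without splitting any block of $\Phi$;
- $\psi$ mentions only new variables;
- the new variables, with their quantifiers and the matrix $\psi$, form a true QBF.

**Proposition 8.2.** *If $\Phi'$ is a true padding of a false QBF $\Phi$, then $\mathrm{cost}(\Phi')\ge\mathrm{cost}(\Phi)$.*

*Proof.* Take a winning universal strategy $S$ for $\Phi'$. To play on $\Phi$, simulate $S$, assigning the new existential variables by a winning strategy for the padding. Then $\psi$ is satisfied, so $\phi$ is falsified. The responses used on a block of $\Phi$ are projections of responses of $S$ on a single block of $\Phi'$. ∎

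Since $\mathrm{EQ}(n)$ has cost $2^n$, all its true paddings are exponentially hard for QU-Res, Cutting Planes and Polynomial Calculus.

We use a particular true padding $\Phi^{\circ N}$, in which the added part depends only on $N$ and the prefix of $\Phi$. After each block $X_i$, insert blocks $\forall V_i\,\exists W_i$. The block $V_i$ contains a copy $x'$ of each $x\in X_i$. The block $W_i$ contains a sequence of $N$ *programmable gates*
$$w=\bigwedge_l\neg(s_{w,l}\wedge\neg l).$$
Here $l$ ranges over the literals of the copies in $V_1,\dots,V_i$ and of the earlier programmable gates, and the *selectors* $s_{w,l}$ belong to $V_i$. Thus $w$ is the conjunction of the selected literals. We build each programmable gate from gates of fan-in at most two, which we also put in $W_i$, and let $\psi$ be the resulting gate list. The existential player satisfies $\psi$ by evaluating the circuit.

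**Theorem 8.3.** *For every finite Γ, exactly one of the following holds.*

(a) *Every Γ-atom is a clause or a constant. Then Res(Γ)+∀red has capacity one, and every true padding of $\mathrm{EQ}(n)$ requires $2^n$ lines.*

(b) *There are Γ-lines with $O(n)$ atoms and capacity $2^n$. Then EF+∀red refutations of $\Phi$ can be transformed in polynomial time into Res(Γ)+∀red refutations of some $\Phi^{\circ N}$, and conversely.*

*Proof.* If every atom is a clause or a constant, then (a) follows from Theorem 2.2 and Proposition 8.2. Otherwise $x\ne y$ is a Γ-line by Lemma 5.1(a). So is $\bigvee_{i\le n}(x_i\ne u_i)$, whose response map has $2^n$ values.

Take a certificate for $\Phi$, and let $N$ be its number of gates. Identify its gates of level $i$, in order, with programmable gates of $W_i$. Impose the following constraints on universal variables:

- $x'=x$ for every copy;
- a constant value for every selector, chosen so that each of these gates selects its inputs in the certificate, with copies in place of the original variables;
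- $u=g_u$ for every original universal variable.

Listed in prefix order, these constraints satisfy the conditions of Lemma 4.3.

Consider a defining clause of a gate of the certificate. Its negation, together with $\psi$ and the constraints, leads to a conflict by unit propagation: the selectors and copies are set, and the programmable gate is then evaluated. So the clause has a polynomial-size derivation by resolution and weakening. The certificate now gives a resolution refutation of $\phi\wedge\psi$ and the constraints, and Lemma 4.3 applies.

Conversely, a refutation of $\Phi^{\circ N}$ gives a certificate for it by Lemma 4.5. Regard each new existential variable as a gate with its definition in $\psi$, and each new universal variable $v$ as a gate defined by $v\leftrightarrow g_v$. All dependencies respect the prefix, so the definitions are acyclic, and each $g_u$ depends only on original existential variables left of $u$. The clause set is unchanged. We thus have a certificate for $\Phi$, and Lemma 4.5 finishes the proof. ∎

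If the padding may depend on the matrix, then copying removes all hardness. Formulas that pair a QBF with its negation have been used before in QBF proof complexity [CC20, CH22]. The point here is how little the lines need to express.

**Proposition 8.4.** *Every false QBF $\Phi$ has a true padding with a Res($\oplus_2$)+∀red refutation, both computable in time polynomial in $|\Phi|$.*

*Proof.* After each $X_i$, insert $\forall X_i'\,\exists U_i'$, where primes denote fresh copies. At the end of the prefix, add an existential variable $t_C$ for each clause $C$ of $\phi$. Let $\psi$ consist of $\bigvee_Ct_C$ and the clauses $\neg t_C\vee\neg l'$ for $l\in C$. The padding expresses $\neg\Phi$, so it is true.

Impose the constraints $x'=x$ and $u=u'$. From them and the matrix, resolution derives each $\neg t_C$, and then the empty clause. Lemma 4.3 gives the refutation. ∎

Consequently, a measure that shares with cost the property of Proposition 8.2 cannot give superpolynomial lower bounds for any system that p-simulates Res($\oplus_2$)+∀red.

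## 9. Conclusions and Open Problems

Large capacity appeared in [BBH19] as an obstacle to one lower bound technique. Within the family Res(Γ)+∀red it has an exact meaning: the systems of large capacity are those in which, after padding with a circuit on fresh variables, universal reduction does the work of extension. Unused variables alone suffice unless the lines are bijunctive or affine.

Known lower bounds for bounded-depth QBF Frege systems are of course unaffected. They do, however, depend on how many universal variables the formula leaves free for the prover to use. Deleting unused variables, an apparently harmless preprocessing step, can increase proof size exponentially.

**Open problems.** Our classification covers lines that are closed under disjunction. What happens for other lines of large capacity, such as ordered binary decision diagrams?

Our simulation uses a constant number of spare variables for every gate, although a variable can be reused once it has been reduced. Is the number of spare variables needed for a short refutation characterised by a space measure for EF+∀red?

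Finally, Proposition 6.1 shows that spare variables give Cutting Planes and Polynomial Calculus at most a polynomial genuine speed-up. Proposition 8.2 shows that the paddings $\Phi^{\circ N}$ do not collapse these systems. Their exact strength under those paddings remains open.
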